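# Thresholded matrix-variate U-statistics in the spectral norm and the exact minimax risk of sparse covariance estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study entrywise thresholding of high-dimensional matrix-valued U-statistics directly in the spectral norm. Under marginal moment conditions, the thresholded graph concentrates at every level like a graph with independent edges, up to logarithmic factors and a dependence index, as long as its degrees stay below the sample size. This yields a necessary and sufficient condition for the consistency of thresholding and an oracle inequality that needs no sparsity. It also yields the exact asymptotic minimax risk for Gaussian correlation matrices with $s$ nonzero entries per row. The risk is $s\sqrt{\kappa\log(p/s^2)/n}$, where $\kappa$ is determined by a one-dimensional linear program. Optimally tuned thresholding has $\kappa=2$, which is minimax if and only if $s=p^{o(1)}$. When $s=p^{1/2-o(1)}$, the minimax constant is $\kappa=4/\pi$.

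## 1. Introduction

Let $X_1,\dots,X_n$ be iid observations, and let $h$ be a symmetric kernel whose values are positive semidefinite $p\times p$ matrices. The matrix $\Sigma=\{\sigma_{mk}\}=\mathbb Eh(X_1,X_2)$ is estimated by
$$U=\binom n2^{-1}\sum_{i<j}h(X_i,X_j).$$
When $p$ is large, $U$ is commonly regularized entry by entry with the hard or soft thresholding rule
$$T_\tau(x)=x\mathbf 1\{|x|>\tau\},\qquad S_\tau(x)=(x-\tau)_+-(-x-\tau)_+ .$$

**Example 1.1.** For $h(x,x')=(x-x')(x-x')^\top/2$, $U$ is the sample covariance matrix.

**Example 1.2.** For $h(x,x')=\operatorname{sign}(x-x')\operatorname{sign}(x-x')^\top$, $U$ is Kendall's tau matrix.

Since Bickel and Levina [2], the standard analysis has had two steps. First, $\tau$ is chosen above the sup-norm of $U-\Sigma$. Chen [6] showed how to do this by a bootstrap, and the underlying Gaussian approximation is now well understood [7]. Second, the spectral norm of the error is bounded by its largest absolute row sum, which gives $C\max_m\sum_k(|\sigma_{mk}|\wedge\tau)$.

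This bound has the right order in the worst case [4], but it discards all cancellation. It is useless when a row has more than $\sqrt n$ entries of size $\tau$, and the argument does not apply to thresholds that let noise through. Two questions therefore remain: *what is the spectral norm error of thresholding at a given $\Sigma$, and is thresholding the best that can be done?*

The first contribution is a spectral norm approximation of the thresholded U-statistic by an explicit deterministic matrix (Section 2). It holds for all thresholds simultaneously, and its error grows with the square root of the number of retained entries per row. Section 3 uses it to answer the first question without a sparsity assumption.

The second contribution is the exact minimax risk for sparse correlation matrices (Section 4). To our knowledge, only its order was known. The answer to the second question is negative whenever the sparsity is a power of the dimension.

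The main obstacle is that the retained entries depend on the same data as the noise. We reveal the observations one at a time and smooth each entry with a heat kernel, as in the Lindeberg method for martingales [3]. To first order, the thresholded matrix becomes a sum of Hájek projections multiplied entrywise by *predictable* masks. Positive semidefiniteness controls such a sum through the row norms of the masks alone. Those row norms are in turn controlled by a self-bounding martingale argument.

**Notations and definitions.** For a matrix $M$, we write $\|M\|_{\max}$, $\|M\|_2$ and $|M|_{L^1}$ for its largest absolute entry, spectral norm and largest absolute row sum. For symmetric $M$, $\|M\|_2$ lies between the largest Euclidean row norm and $|M|_{L^1}$. Thresholding rules act entrywise, and $\circ$ is the entrywise product. The variable $Z$ is standard normal, with cdf $\Phi$ and density $\phi$, and $\phi_r$ is the $N(0,r)$ density. We assume $n,p\ge5$ and put $\ell=\log(np)$. Constants $K$ are absolute, while constants $C,c$ depend only on the constants in the stated conditions.

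## 2. Spectral norm approximation

Let $H(x)=\mathbb Eh(x,X_2)$, $g=H-\Sigma$ and $\gamma_{mk}^2=\operatorname{Var}g_{mk}(X_1)$. For a real function $\eta$, define the deterministic matrix
$$\bar\eta=\big\{\mathbb E\,\eta(\sigma_{mk}+2\gamma_{mk}Z/\sqrt n)\big\}_{m,k=1}^p .$$
Throughout Sections 2, 3 and 4.1, we assume that there are constants $B\ge1$ and $C_1,C_2>0$ such that:

- **(A.1) Kernel moment:** $\mathbb E\exp(h_{kk}/B)\le2$ for all $k$, and $\gamma_{mk}^2\ge C_1$ for all $m\ne k$.
- **(A.2) Scaling limit:** $\ell^7\le C_2n$.

Dependence among the coordinates is unrestricted. It enters the bounds through the index
$$\Lambda=\min_{1\le b\le\ell}\ b^2\Big(1\vee\max_k\big\|\mathbb E[e^{H_{kk}/(bB)}H]\big\|_2\Big).\tag{2.1}$$
This index is essentially the largest eigenvalue of $\Sigma$:
$$1\vee\|\Sigma\|_2\le\Lambda\le C\ell^2(1\vee\|\Sigma\|_2).$$
For the upper bound, take $b=\ell$ and split on the event $\{H_{kk}>3B\ell\}$. This event has probability at most $2(np)^{-3}$, and on it we use $\|H\|_2\le\operatorname{tr}H$ and Hölder's inequality.

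Often $b=1$ removes the logarithms. In Example 1.2, $\Lambda\le2(1\vee\|\Sigma\|_2)$ with $B=2$. In Example 1.1, doubling $B$ and applying the Cauchy–Schwarz inequality shows that $\Lambda$ is bounded if $\sup_{|w|=1}\mathbb E|w^\top(X_1-\mathbb EX_1)|^4$ is bounded.

We begin with the thresholded graph. Fix a symmetric set $\mathcal E$ of off-diagonal pairs, for instance all of them. For $(m,k)\in\mathcal E$, let
$$A_{mk}(t)=\mathbf 1\{U_{mk}>t\},\qquad P_{mk}(t)=\Phi\Big(\frac{\sqrt n(\sigma_{mk}-t)}{2\gamma_{mk}}\Big),$$
and set the remaining entries to zero. Put $d(t)=\max_m\sum_kP_{mk}(t)(1-P_{mk}(t))$.

**Theorem 2.1 (Thresholded graph).** *With probability at least $1-C/(np)$, for all $t\in\mathbb R$,*
$$\|A(t)-P(t)\|_2\le C\Big\{\sqrt{\Lambda d(t)\ell}+\Lambda\ell^{3/2}+\frac{\ell^4d(t)}{\sqrt n}\Big\}.\tag{2.2}$$

By taking left limits, the same bound holds with $\mathbf 1\{U_{mk}\ge t\}$.

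*Remark 1.* If $\Lambda$ is bounded and $\ell^2\le d\le n/\ell^7$, then (2.2) is $C\sqrt{d\ell}$. This is the matrix Bernstein bound for independent edges [18].

The polynomial factors cannot be improved. Take standard Gaussian data and $t=0$, so that $d=(p-1)/4$. Every row of $A-P$ has norm $\sqrt d$. Moreover,
$$\|A-P\|_2\operatorname{tr}U\ge\operatorname{tr}((A-P)U)=\tfrac12\sum_{m\ne k}|U_{mk}|,$$
which gives a lower bound of order $d/\sqrt n$. Repeating each variable $q$ times multiplies $d$, $\Lambda$ and the norm by factors of order $q$, so $\sqrt\Lambda$ is also needed. We do not claim that the powers of $\ell$ are optimal.

For soft thresholding above the noise level, the lower-order terms disappear. Let $u_n=C_0\sqrt{\ell/n}$, where the constant $C_0\ge40B$ is fixed in Lemma 5.2. Let
$$s(t)=1\vee\max_m\#\{k:|\sigma_{mk}|>t\}.$$

**Theorem 2.2 (Soft thresholding).** *With probability at least $1-C/(np)$, for all $\tau\ge2u_n$,*
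$$\|S_\tau(U)-\bar S_\tau\|_2\le C\sqrt{\Lambda\,s(\tau-u_n)\,\ell/n}.$$

**Corollary 2.3 (Arbitrary thresholds).** *Let $D(\tau)=1\vee\max_m\sum_k\mathbb P(|\sigma_{mk}+2\gamma_{mk}Z/\sqrt n|>\tau)$. With probability at least $1-C/(np)$, for all $\tau\ge0$ and $\eta\in\{S_\tau,T_\tau\}$,*
$$\|\eta(U)-\bar\eta\|_2\le C(\tau+u_n)\Big\{\sqrt{\Lambda D(\tau)\ell}+\Lambda\ell^{3/2}+\frac{\ell^4D(\tau)}{\sqrt n}\Big\}.$$

Being uniform in $\tau$, the corollary covers data-dependent thresholds, including the bootstrap threshold of [6].

*Remark 2.* Square-root dependence on the row sparsity is known for masks that do not depend on the data [5, 16]. Spectral bounds for nonlinear functions of a sample covariance matrix are known for independent variables [14, 17] and for the spiked identity model [10]. El Karoui [13] proved consistency of thresholding under a sparsity condition that counts closed walks in the support of $\Sigma$. The results above need none of these structures.

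## 3. Risk of thresholding without sparsity

The square root in Theorem 2.2 makes the stochastic error comparable to a Euclidean row norm of the bias. Hence the bias determines the error.

**Theorem 3.1 (Deterministic equivalent of the loss).** *With probability at least $1-C/(np)$, for all $2u_n\le\tau\le\|\Sigma\|_{\max}$,*
$$\left|\frac{\|S_\tau(U)-\Sigma\|_2}{\|\bar S_\tau-\Sigma\|_2}-1\right|\le\frac{C\sqrt\Lambda\,u_n}{\tau}.$$
*In particular, if such a deterministic $\tau$ is at least $2C\sqrt\Lambda u_n$, then along any sequence with $n\to\infty$, $S_\tau(U)$ is consistent in the spectral norm if and only if $\|\bar S_\tau-\Sigma\|_2\to0$.*

Corollary 2.3 gives the same criterion for hard thresholding when $\tau=O(u_n)$, $\Lambda=O(1)$ and $D(\tau)=o(n/\ell^{9/2})$.

For Gaussian data these criteria involve only $\Sigma$. In general they also involve the variances $\gamma_{mk}^2$. A slight averaging over the threshold removes the variances from the upper bound. Let $\tilde\tau$ be $\tau+\tau Z/(10\sqrt\ell)$ clipped to $[\tau/2,3\tau/2]$, and define $\tilde\Sigma(\tau)=\mathbb E_ZS_{\tilde\tau}(U)$.

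**Theorem 3.2 (Oracle inequality).** *With probability at least $1-C/(np)$, for all $4u_n\le\tau\le\|\Sigma\|_{\max}$,*
$$\|\tilde\Sigma(\tau)-\Sigma\|_2\le\Big(1+\frac{C\sqrt\Lambda\,u_n}{\tau}\Big)\sup_{\tau/2\le t\le3\tau/2}\|S_t(\Sigma)-\Sigma\|_2 .$$

Thus, for bounded $\Lambda$, thresholding the data is as accurate as thresholding $\Sigma$ itself. The classical bound has $|S_\tau(\Sigma)-\Sigma|_{L^1}$ on the right-hand side.

## 4. Statistical applications

### 4.1. Rates beyond the $\ell^r$-balls

**Corollary 4.1.** *Let $\tilde\Sigma=\tilde\Sigma(4u_n)$. Each bound below holds with probability at least $1-C/(np)$.*

*(i) If $0\le r<1$ and $\|S_t(\Sigma)-\Sigma\|_2\le\zeta_pt^{1-r}$ for all $t>0$, then*
$$\|\tilde\Sigma-\Sigma\|_2\le C\sqrt\Lambda\,\zeta_p(\ell/n)^{(1-r)/2}.$$

*(ii) Let $0\le r<2$, and fix the magnitudes $|\sigma_{mk}|$ subject to $\max_m\sum_k|\sigma_{mk}|^r\le\zeta_p$, where $0^0=0$. There is a set containing all but a fraction $1/(np)$ of the symmetric off-diagonal sign patterns such that, whenever $\Sigma$ has one of these patterns,*
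$$\|\tilde\Sigma-\Sigma\|_2\le C\sqrt\Lambda\,\big\{\zeta_p^{1/2}(\ell/n)^{(2-r)/4}+\ell/\sqrt n\big\}.$$

The class in (i) contains the $\ell^r$-ball used in [2, 6], on which this rate is minimax under the conditions of [4]. It is much larger than that ball. For example, let $\Sigma=I+\theta Q$, where $Q$ is block diagonal with symmetric conference matrices of order $q+1$ as blocks, and $0<\theta\le q^{-1/2}$. Every row has $q+1$ nonzero entries, yet (i) holds with $r=0$ and $\zeta_p=1+\sqrt q$.

Part (ii) says that for most sign patterns the spectral norm attains the rate known for the smaller normalized Frobenius norm. For $r=0$ and bounded $\Lambda$, the required sample size drops from $\zeta_p^2\ell$ to $\zeta_p\ell$.

### 4.2. Exact minimax risk for sparse correlation matrices

Let $X_i\sim N(0,\Sigma)$ and fix $\Lambda_0>1$. Let $\mathcal G(s)$ be the class of correlation matrices with $\|\Sigma\|_2\le\Lambda_0$ and at most $s$ nonzero off-diagonal entries in each row. We let $n\to\infty$ and assume:

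- **(M)** $s$, $p/s^2$ and $n/s^2$ grow faster than every power of $\ell$.

For instance, (M) holds if $p=n^a$ and $s=n^{a'}$ with $0<2a'<1\wedge a$. Put
$$L=\log(p/s^2),\qquad\omega_0(x)=e^{L/2-x^2/4},\qquad\omega(x)=\omega_0(x)+s^{-1/2}.$$
For a probability measure $\nu$ on $[-\ell,\ell]$, let $F_\nu(x)=(\nu*\phi)(x)-(\nu*\phi)(-x)$. Define
$$\mu_n=\max\Big\{\int\theta\,\nu(d\theta):\ |F_\nu(x)|\le\ell^{-2}\omega(x)\text{ for all }x\Big\}.\tag{4.1}$$
To interpret (4.1), note that the number of standardized entries of a row falling near $x$ fluctuates by about $s\omega(x)$. So $\mu_n$ is the largest mean of a signal distribution that one row cannot distinguish from its mirror image.

**Theorem 4.2 (Exact minimax risk).** *Assume (M).*

*(i) Over all estimators,*
$$\inf_{\hat\Sigma}\sup_{\Sigma\in\mathcal G(s)}\mathbb E\|\hat\Sigma-\Sigma\|_2=(1+o(1))\frac{s\mu_n}{\sqrt n}.$$

*(ii) The constant $\kappa_n=\mu_n^2/L$ satisfies $4/\pi-o(1)\le\kappa_n\le2+o(1)$. With $\alpha_n=\log s/\log p$,*
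$$\kappa_n\to2\ \text{ if }\alpha_n\to0,\qquad\limsup\kappa_n<2\ \text{ if }\liminf\alpha_n>0,\qquad\kappa_n\to\frac4\pi\ \text{ if }\alpha_n\to\frac12 .$$

*(iii) For both $\eta_\tau=T_\tau$ and $\eta_\tau=S_\tau$,*
$$\inf_{\tau\ge0}\sup_{\Sigma\in\mathcal G(s)}\mathbb E\|\eta_\tau(U)-\Sigma\|_2=(1+o(1))\,s\sqrt{2L/n}.$$
*Hence optimally tuned thresholding is asymptotically minimax if and only if $\alpha_n\to0$.*

*Remark 3.* The best threshold is about $\sqrt{2\log(p/s^2)/n}$. It lies well below the sup-norm of the noise and admits almost $s^2$ false entries per row. Their total size is harmless only because they cancel in the spectral norm. The minimax estimator constructed in Section 5.4 goes further and uses a signed mixture of thresholds. Its risk is smaller by a factor of up to $\sqrt{\pi/2}$. We do not have a closed form for $\kappa_n$ at intermediate values of $\alpha_n$.

*Remark 4.* The quantity $\log(p/s^2)$ also governs the estimation of the sum of a sparse vector [8]. For $\alpha_n>1/4$, the sparse detection boundary [11] corresponds to $\kappa=1$, so it does not give the minimax constant. Duality between estimators and pairs of priors goes back to Donoho and Liu [12]. Polyanskiy and Wu [19] developed it further and used complex analysis to evaluate such programs. Our lower bound uses the row-by-row testing idea of Cai and Zhou [4].

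## 5. Proofs of the main results

In Sections 5.1–5.3 and in the proof of Corollary 4.1, we may assume that $np$ exceeds a large constant, since otherwise the probability bounds are empty. Let $b$ attain the minimum in (2.1). Because $|h_{mk}|\le(h_{mm}+h_{kk})/2$, (A.1) gives $\mathbb Ee^{|h_{mk}|/B}\le2$, and the same holds for $H_{mk}$. In particular, $|\sigma_{mk}|\le B\log2$ and $\gamma_{mk}^2\le\mathbb EH_{mk}^2\le2B^2$.

### 5.1. An inequality for predictable masks

**Lemma 5.1.** *Let $M_1,\dots,M_n$ be symmetric matrices, with $M_i$ a function of $X_1,\dots,X_{i-1}$. Suppose that $|M_i|_{L^1}\le R$ and $\max_m\sum_{i,k}M_{i,mk}^2\le V$ almost surely. Then, with probability at least $1-(np)^{-4}$,*
$$\Big\|\sum_iM_i\circ g(X_i)\Big\|_2\le C\big(\sqrt{\Lambda V\ell}+bR\ell\big).$$
*Also, $\mathbb E(\sum_ka_kg_{mk})^2\le C\Lambda|a|^2$ for every $m$ and $a\in\mathbb R^p$.*

*Proof.* Let $G=H+\Sigma$. Since $H$ and $\Sigma$ are positive semidefinite,
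$$|x^\top gy|^2\le(x^\top Gx)(y^\top Gy).\tag{5.1}$$
We have $G_{kk}^j\le2\,j!(bB)^je^{H_{kk}/(bB)}$ and $\|\Sigma\|_2\le\Lambda/b^2$. Therefore (2.1) gives
$$\|\mathbb E[G_{kk}^jG]\|_2\le6B\Lambda\,j!\,(bB)^{j-1},\qquad j\ge1.\tag{5.2}$$
The last assertion of the lemma follows from (5.1) and (5.2) with $j=1$.

Fix a symmetric $M$ with $|M|_{L^1}\le R$, and put $Y=M\circ g$ and $D_M=\operatorname{diag}(\sum_kM_{mk}^2)$. For a vector $x$, let $x^{(k)}=(M_{km}x_m)_m$ and $Q_k=x^{(k)\top}Gx^{(k)}$. By (5.1),
$$|(Yx)_k|^2\le G_{kk}Q_k,\qquad|Y_{km}|\le|M_{km}|\sqrt{G_{kk}G_{mm}}.$$
Expanding $(Yx)^\top Y^{q-2}(Yx)$ for $q\ge2$ gives
$$|x^\top Y^qx|\le\sum_{k_1,\dots,k_{q-1}}\ \prod_{a=1}^{q-2}|M_{k_ak_{a+1}}|\ \sqrt{Q_{k_1}Q_{k_{q-1}}}\ \prod_{a=1}^{q-1}G_{k_ak_a}.$$
Bound the last product by the average of the $G_{k_ak_a}^{q-1}$, and apply the Cauchy–Schwarz inequality and (5.2). The random factor then has expectation at most
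$$6B\Lambda(q-1)!(bB)^{q-2}\,|x^{(k_1)}|\,|x^{(k_{q-1})}|.$$
The matrix $\{|M_{mk}|\}$ has spectral norm at most $R$, and $\sum_k|x^{(k)}|^2=x^\top D_Mx$. Hence
$$\mathbb E|x^\top Y^qx|\le6B\Lambda(q-1)!(bBR)^{q-2}\,x^\top D_Mx .$$
Since $\mathbb EY=0$, summing the exponential series gives $\log\mathbb Ee^{\theta Y}\preceq6B\Lambda\theta^2D_M$ for $|\theta|\le1/(2bBR)$.

By Lieb's concavity theorem, as in [21], the process
$$\operatorname{tr}\exp\sum_{i\le j}\big\{\theta M_i\circ g(X_i)-6B\Lambda\theta^2D_{M_i}\big\}$$
is a supermartingale. So the norm in the lemma exceeds $y$ with probability at most $2p\exp(-\theta y+6B\Lambda V\theta^2)$, for $0<\theta\le1/(2bBR)$. It remains to optimize over $\theta$. ∎

**Lemma 5.2.** *For a sufficiently large $C_0$, with probability at least $1-C(np)^{-4}$,*
$$\Big\|U-\Sigma-\frac2n\sum_ig(X_i)\Big\|_{\max}\le\frac{C\ell}n,\qquad\|U-\Sigma\|_{\max}\le u_n .$$

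*Proof.* Let $f$ be the canonical part of $h_{mk}$. Decoupling [9, Theorem 3.1.1] and the moment inequality [15, Theorem 3.2] imply, for $q\ge2$,
$$\Big\|\sum_{i\neq j}f(X_i,X_j)\Big\|_{L^q}\le K\big\{qn\|f\|_{L^2}+(q^{3/2}n^{1/2+1/q}+q^2n^{2/q})\|f\|_{L^q}\big\}.$$
Here $\|f\|_{L^q}\le Cq$, so for $q=6\ell$ the right side is at most $Cn\ell$ by (A.2). Markov's inequality and a union bound give the first claim. Bernstein's inequality for the linear term gives the second. ∎

### 5.2. Proof of results in Section 2

For $m\ne k$, let $\xi_{i,mk}=g_{mk}(X_i)/\gamma_{mk}$, and set $\xi_{i,mm}=0$. The off-diagonal entries have mean zero, variance one and uniformly sub-exponential tails. Let $W_i=\sum_{j\le i}\xi_j$.

Let $\bar\xi_i=\xi_i\mathbf 1\{\|\xi_i\|_{\max}\le C_3\ell\}$, with partial sums $\bar W_i$. Choose $C_3$ so that $\mathbb P(\bar\xi_i\ne\xi_i)\le(np)^{-20}$. Truncation then changes the first two moments of each entry by at most $C(np)^{-10}$. We write $\mathbb E_i$ for expectation given $X_1,\dots,X_i$.

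**One-step expansion.** Suppose that $u(r,x)$ solves $\partial_ru=u''/2$, where primes denote derivatives in $x$. Put
$$\rho=u(r-1,x+y)-u(r,x)-u'(r,x)y .$$
Taylor's formula for $\theta\mapsto u(r-\theta^2,x+\theta y)$ on $[0,1]$ gives
$$|\rho|\le K(1+y^2)a_2,\qquad\big|\rho-\tfrac12u''(r,x)(y^2-1)\big|\le K(1+|y|^3)a_3,\tag{5.3}$$
where $a_j$ is the supremum of $\max_{j\le q\le6}|\partial_x^qu|$ along this path.

Let $\phi_r^+(x)=\phi_r(x)+(np)^{-10}r^{-1/2}$. Separating the cases $x^2\le40r\ell$ and $x^2>40r\ell$ shows that $|\phi_r^{(q)}|\le K(\ell/r)^{q/2}\phi_r^+$ for $q\le6$. Consequently,
$$|\partial_x\log\phi_r^+|\le K\sqrt{\ell/r},\qquad|\partial_r\log\phi_r^+|\le K\ell/r.\tag{5.4}$$

Now take $\ell^3\le r\le2n^2$, $\delta=\sqrt{\ell/r}$ and $y=\bar\xi_{i,mk}$. By (5.4), $\phi^+$ changes by a bounded factor along the path. Hence (5.3) yields
$$|\rho|\le C(1+y^2)\delta^{2-\iota}\phi_r^+(x),\qquad|\mathbb E\rho|\le C\delta^{3-\iota}\phi_r^+(x).\tag{5.5}$$
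Here $\iota=0$ for $u=\phi_r(x)$, and $\iota=1$ for $u=\Phi(x/\sqrt r)$.

The next lemma shows that the entries of a row cannot accumulate near a threshold.

**Lemma 5.3.** *There is a constant $C_4$ such that the following holds with $n_0=\lceil C_4\ell^5\rceil$. Fix a row $m$, real numbers $x_k$, a time $0\le j\le n$, and $w>0$ with $n_0/2\le w^2\le n^2$. With probability at least $1-(np)^{-4}$,*
$$\sum_k\phi_{w^2}(x_k+\bar W_{j,mk})\le4\sum_k\phi_{w^2+j}(x_k)+\frac{C\Lambda\ell}{w},$$
*where the sums run over $\{k:(m,k)\in\mathcal E\}$.*

*Proof.* For $0\le i\le j$, let $r_i=w^2+j-i$, $\delta_i=\sqrt{\ell/r_i}$ and
$$Y_i=\sum_k\phi_{r_i}(x_k+\bar W_{i,mk}).$$
Stop this process when it first exceeds $y_*=4Y_0+C_5\Lambda\ell/w$, where $C_5\ge1$. Before stopping, the corresponding sum of the $\phi_{r_i}^+$ is at most $2y_*$. By (5.5), the increment $\Delta=Y_{i+1}-Y_i$ then satisfies
$$|\Delta|\le C\ell\delta_iy_*,\qquad|\mathbb E_i\Delta|\le C\delta_i^3y_*,\qquad\mathbb E_i\Delta^2\le C\Lambda r_i^{-3/2}y_*+C\delta_i^4y_*^2 .$$
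In the last bound, the linear part is handled by the last assertion of Lemma 5.1 and the inequality $(\phi_r')^2\le r^{-3/2}\phi_r$. The remainder is handled by Minkowski's inequality.

We have $\sum_{i<j}r_i^{-3/2}\le2/w$ and $\sum_{i<j}r_i^{-2}\le w^{-2}$. By Freedman's inequality, with probability at least $1-(np)^{-4}$, the stopped process ends below
$$Y_0+C\sqrt{\Lambda\ell y_*/w}+Cy_*\ell^{5/2}/w\ \le\ y_*\big\{\tfrac14+C(C_5^{-1/2}+C_4^{-1/2})\big\}.$$
The constant $C$ here does not depend on $C_4$ or $C_5$. For large $C_4$ and $C_5$ the bound is less than $y_*$, so the process was never stopped. ∎

*Proof of Theorem 2.1.* Fix $t$, and write $d=d(t)$ and $x_{mk}=n(\sigma_{mk}-t)/(2\gamma_{mk})$. Let $N=n-n_0$, which is at least $n/2$ by (A.2), and let $r_i=n-i$. For $0\le i\le N$, define matrices supported on $\mathcal E$ by
$$P_{i,mk}=\Phi\Big(\frac{x_{mk}+\bar W_{i,mk}}{\sqrt{r_i}}\Big),\qquad M_{i,mk}=\phi_{r_i}(x_{mk}+\bar W_{i,mk}).$$
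Then $P_0=P(t)$. Let $\beta=\max_m\sum_k\phi_n^+(x_{mk})$. Since $\phi(a)\le2(1+|a|)\Phi(a)(1-\Phi(a))$,
$$\beta\le Cd\sqrt{\ell/n}+C(np)^{-9}.\tag{5.6}$$

**Step 1. Bound the masks.** Apply Lemma 5.3 with $j=i$, once with $w^2=r_i$ and once with $w^2=r_i/2$, and use $\phi_r^2=\phi_{r/2}/(2\sqrt{\pi r})$. With probability at least $1-2(np)^{-3}$, for all $i<N$ and all $m$,
$$|M_i|_{L^1}\le R_i:=4\beta+\frac{C\Lambda\ell}{\sqrt{r_i}},\qquad\sum_kM_{i,mk}^2\le4\sum_k\frac{e^{-x_{mk}^2/(n+i)}}{2\pi\sqrt{n^2-i^2}}+\frac{C\Lambda\ell}{r_i}.\tag{5.7}$$
Differentiating the bivariate normal cdf with respect to its correlation gives
$$\int_0^1\frac{e^{-a^2/(1+v)}}{2\pi\sqrt{1-v^2}}\,dv=\Phi(a)(1-\Phi(a)).$$
The integrand is increasing, so its left Riemann sums are smaller than the integral. Thus (5.7) implies
$$\max_m\sum_{i<N}\sum_kM_{i,mk}^2\le4d+C\Lambda\ell^2 .$$

**Step 2. Bound $P_N-P_0$.** Write $P_{i+1}-P_i=M_i\circ\bar\xi_{i+1}+\rho_{i+1}$. We stop all sums at the first $i$ for which (5.7) fails. This is a stopping time, and stopping has no effect on the event of Step 1.

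Apply Lemma 5.1 to the masks $\{M_{i,mk}/\gamma_{mk}\}$, recalling that $b\le\ell$. When no observation is truncated, it gives
$$\Big\|\sum_iM_i\circ\bar\xi_{i+1}\Big\|_2\le C\big(\sqrt{\Lambda d\ell}+\Lambda\ell^{3/2}+\ell^2\beta\big).$$
By (5.5) with $\iota=1$,
$$|\rho_{i+1}|_{L^1}\le C\ell^{5/2}R_i/\sqrt{r_i},\qquad|\mathbb E_i\rho_{i+1}|_{L^1}\le C\ell R_i/r_i .$$
So the conditional means sum to a matrix of norm at most $C(\ell^2\beta+\Lambda)$.

For the centered part we use the matrix Azuma inequality [22]: a symmetric matrix martingale whose increments have norms at most $a_i$ has norm above $y$ with probability at most $2p\exp(-y^2/(8\sum a_i^2))$. Here $\sum_iR_i^2/r_i\le C(\ell\beta^2+\Lambda^2\ell^{-3})$. So, with probability at least $1-(np)^{-4}$, the centered part has norm at most $C(\ell^{7/2}\beta+\Lambda\ell^{3/2})$.

**Step 3. Remove the smoothing.** By Lemma 5.2 and Bernstein's inequality for $W_n-W_N$, with probability at least $1-C(np)^{-4}$, for all $t'$ with $|t'-t|\le1/(np)$,
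$$U_{mk}-t'=\frac{2\gamma_{mk}}n\big(x_{mk}+\bar W_{N,mk}+e_{mk}\big),\qquad|e_{mk}|<w .$$
Here $w$ is a large constant multiple of $\ell^3$, chosen so that also $w^2\ge20n_0\ell$. If $|x_{mk}+\bar W_{N,mk}|>w$, it follows that $|A_{mk}(t')-P_{N,mk}|\le(np)^{-10}$.

The number of other entries in row $m$ is at most $Kw\sum_k\phi_{w^2}(x_{mk}+\bar W_{N,mk})$. By (5.4) and (A.2), $\phi_{w^2+N}\le C\phi_n^+$. Applying Lemma 5.3 to each row therefore gives
$$|A(t')-P_N|_{L^1}\le C(\ell^3\beta+\Lambda\ell).$$

**Step 4. Make the bound uniform.** For these $t'$, we have $|P(t')-P(t)|_{L^1}\le C$ and $d\le d(t')+C$. Steps 1–3 and (5.6) thus prove (2.2) for all such $t'$, outside an event of probability $C(np)^{-3}$. Take a union bound over a grid of mesh $1/(np)$ in $\{|t|\le B+u_n\}$. Outside this interval, every entry of $A(t)-P(t)$ is at most $(np)^{-10}$ in absolute value on the event of Lemma 5.2. ∎

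*Proof of Theorem 2.2.* Both matrices are entrywise 1-Lipschitz in $\tau$, and $s(\cdot)$ is nonincreasing. It therefore suffices to treat a fixed $\tau\le B+2u_n$ with failure probability $C(np)^{-3}$, and then to round $\tau$ up to a grid of mesh $1/(np)$. For larger $\tau$, the set $\mathcal E$ below is empty and only Lemma 5.2 is needed.

Let $\mathcal E=\{(m,k):m\ne k,\ |\sigma_{mk}|>\tau-u_n\}$ and $s=s(\tau-u_n)$. On the event of Lemma 5.2, the diagonal contributes at most $2u_n$. At off-diagonal pairs outside $\mathcal E$, $S_\tau(U)$ vanishes and the entries of $\bar S_\tau$ are at most $u_n(np)^{-10}$ in absolute value.

For $(m,k)\in\mathcal E$, put
$$u(r,x)=\mathbb E\,S_\tau\big(\sigma_{mk}+2\gamma_{mk}(x+\sqrt rZ)/n\big).$$
Then $u(n,0)$ is the entry of $\bar S_\tau$, and $u(0,W_{n,mk})$ is within $C\ell/n$ of $S_\tau(U_{mk})$. Moreover, $0\le u'\le2\gamma_{mk}/n$, and $|\partial_x^qu|\le Cn^{-1}r^{-(q-1)/2}$ for $1\le q\le6$.

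Telescope $u(n-i,W_{i,mk})$, this time without truncation. The Lipschitz property of $u$, together with (5.3) when $r\ge2$, shows that the remainder at $r=n-i$ satisfies
$$n|\rho|\le C\min\{1+|\xi|,\ (1+\xi^2)/\sqrt r\},\qquad n|\mathbb E_i\rho|\le C/r .$$
Hence $\mathbb E_ie^{\pm cn\rho}\le1+C/r$ for a small $c$. The product of these bounds is at most $n^C$. So, outside an event of probability $(np)^{-5}$, the remainders of one entry sum to at most $C\ell/n$ in absolute value. Over $\mathcal E$, they contribute at most $Cs\ell/n$ to the norm.

The linear terms have predictable masks supported on $\mathcal E$, with entries in $[0,2/n]$. Lemma 5.1 with $R=2s/n$ and $V=4s/n$ bounds their sum by $C(\sqrt{\Lambda s\ell/n}+bs\ell/n)$. Finally, if $\mathcal E$ is nonempty, then
$$su_n^2\le\max_m(\Sigma^2)_{mm}\le B\|\Sigma\|_2\le B\Lambda/b^2 .$$
This gives $bs\ell/n\le C\sqrt{\Lambda s\ell/n}$. ∎

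*Proof of Corollary 2.3.* With $J_t(x)=\mathbf 1\{x>t\}-\mathbf 1\{x<-t\}$, we have
$$S_\tau=S_{\tau+2u_n}+\int_\tau^{\tau+2u_n}J_t\,dt,\qquad T_\tau=S_\tau+\tau J_\tau .$$
Apply Theorem 2.2 to $S_{\tau+2u_n}$, noting that $s(\tau+u_n)\le2D(\tau)$. Apply Theorem 2.1 to the off-diagonal part of each $J_t(U)-\bar J_t$, noting that $d(\pm t)\le D(\tau)$ for $t\ge\tau$. Its diagonal part has norm at most 2. ∎

### 5.3. Proof of results in Section 3

*Proof of Theorem 3.1.* If $|\sigma_{mk}|>\tau/2$, then $|S_\tau(\sigma_{mk})-\sigma_{mk}|\ge\tau/2$. Gaussian smoothing changes $S_\tau(\sigma_{mk})$ by at most $2\gamma_{mk}/\sqrt n\le\tau/4$. Taking a row norm gives
$$\|\bar S_\tau-\Sigma\|_2\ge\tfrac\tau4\sqrt{s(\tau/2)}\ge\tfrac\tau4\sqrt{s(\tau-u_n)}.$$
The result follows from Theorem 2.2 and the triangle inequality. ∎

*Proof of Theorem 3.2.* Write $\Delta_t=\Sigma-S_t(\Sigma)$, and let $\varrho$ be the supremum in the theorem. A row norm gives $\varrho\ge(\tau/4)\sqrt{s(\tau/4)}$. By Theorem 2.2,
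$$\|\tilde\Sigma(\tau)-\mathbb E_Z\bar S_{\tilde\tau}\|_2\le C\sqrt\Lambda\,u_n\varrho/\tau .$$

Let $a=\tau/(10\sqrt\ell)$ and $v_{mk}=4\gamma_{mk}^2/n$, so that $v_{mk}\le a^2/16$. The formula for $S_t$ makes sense for all real $t$. It shows that adding symmetric noise to the argument has the same mean effect as adding it to $t$. Hence, up to a Gaussian tail error of at most $C\tau(np)^{-10}$,
$$(\Sigma-\mathbb E_Z\bar S_{\tilde\tau})_{mk}=\int_{|y|\le\tau/2}(\Delta_{\tau+y})_{mk}\,\phi_{a^2+v_{mk}}(y)\,dy.\tag{5.8}$$

We expand the Gaussian density as
$$\phi_{a^2+v}=\sum_{q\ge0}\frac{(v/2)^q}{q!}\phi_{a^2}^{(2q)},\qquad\int|\phi_{a^2}^{(2q)}|\le\frac{\sqrt{(2q)!}}{a^{2q}}\le\frac{2^qq!}{a^{2q}} .$$
For $v<a^2$ the series converges in $L^1$, and its sum is identified by the Fourier transform.

The matrix $\{\gamma_{mk}^2\}=\mathbb E[H\circ H]-\Sigma\circ\Sigma$ is a difference of two positive semidefinite matrices with diagonals at most $2B^2$. Schur's inequality states that $\|Q\circ M\|_2\le\max_kQ_{kk}\|M\|_2$ for $Q\succeq0$. So entrywise multiplication by $\{v_{mk}/a^2\}$ multiplies spectral norms by at most
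$$\vartheta=\frac{16B^2}{na^2}\le\Big(\frac{u_n}\tau\Big)^2\le\frac1{16}.$$
The matrix on the right of (5.8) therefore has norm at most $\varrho/(1-\vartheta)$. The tail errors are absorbed because $\varrho\ge\tau/4$. ∎

### 5.4. Proof of results in Section 4

*Proof of Corollary 4.1.* For $m\ne k$, $C_1\le\mathbb E[H_{mm}H_{kk}]\le C\sigma_{mm}^{1/2}$. Thus $\tau=4u_n\le\|\Sigma\|_{\max}$ for large $np$, and (i) follows from Theorem 3.2.

For (ii), draw the signs uniformly at random. The entries of $\Sigma-S_t(\Sigma)$ above the diagonal are independent, symmetric and bounded by $t$. Its row norms are at most $a_t=\zeta_p^{1/2}t^{1-r/2}$. By [1, Corollary 3.12], its off-diagonal part has norm above $3a_t+y$ with probability at most $p\,e^{-y^2/(Kt^2)}$. Take $y$ to be a large multiple of $t\sqrt\ell$, and use a grid of mesh $\tau/p$. The supremum in Theorem 3.2 is then at most $K(a_\tau+\tau\sqrt\ell)$, except with probability $1/(np)$. ∎

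The constant $4/\pi$ comes from the following lemma, which we apply both to estimators and to priors.

**Lemma 5.4.** *Let $v$ be subharmonic on $\mathbb C$. Suppose that $v(z)\le|z|^2/2-\pi/8$ everywhere, and that $v\le0$ on $[1,R]$ for some $R\ge1$. Then*
$$v(x)\le-\int_x^1\sqrt{1-t^2}\,dt+KR^{-2/3},\qquad1/\sqrt2\le x\le1 .$$

*Proof.* Let $\Omega=\{\operatorname{Re}z>0,\ \operatorname{Re}z^2>1/2\}\setminus[1,\infty)$. On $\Omega$, $1-z^2$ avoids $(-\infty,0]$, and we use principal branches. The function
$$v_0(z)=-\operatorname{Re}\int_z^1\sqrt{1-t^2}\,dt$$
is harmonic on $\Omega$, is $O(|z|^2)$, and vanishes on the slit $[1,\infty)$.

On the hyperbola bounding $\Omega$, we have $\sqrt{1-z^2}=\bar z$. So $v_0-|z|^2/2$ is constant there. Evaluating at $z=1/\sqrt2$ shows that the constant is $-\pi/8$.

Since $\operatorname{Re}(1-z^2)<1/2$ on $\Omega$, the harmonic function $v_1=K-\operatorname{Re}(1-z^2)^{4/3}$ is at least $|z|^{8/3}/4$ there, for a large $K$. Hence $v-v_0-2R^{-2/3}v_1$ is nonpositive on $\partial\Omega$ and tends to $-\infty$ at infinity. The maximum principle completes the proof. ∎

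We also use the two-constants theorem [20]. If $f$ is analytic and bounded by $M$ on a domain, and $|f|\le M'\le M$ on a segment inside it, then $|f(z)|\le M^{1-w}M'^{\,w}$. Here $w$ is the harmonic measure of the segment seen from $z$.

*Proof of Theorem 4.2.* Call a quantity *negligible* if it is $O(\ell^{-a})$ for every $a$. By (M), $e^{-\varepsilon L}$ and $s^{-\varepsilon}$ are negligible for every fixed $\varepsilon>0$. Conditions (A.1) and (A.2) hold uniformly on $\mathcal G(s)$, with $\Lambda\le C$ and $4\gamma_{mk}^2=1+\sigma_{mk}^2$.

**Step 1. Duality.** For an odd integrable function $\eta$, we have $\int(\eta*\phi)\,d\nu=\int_0^\infty\eta F_\nu$. Consider
$$\int\{\theta-(\eta*\phi)(\theta)\}\,\nu(d\theta)+\ell^{-2}\int_0^\infty|\eta|\omega .$$
Its infimum over $\eta$ is $\int\theta\,d\nu$ if $\nu$ is feasible in (4.1), and $-\infty$ otherwise. It is convex and continuous in $\eta$. It is affine and weakly continuous in $\nu$, which ranges over a compact convex set. By Sion's minimax theorem, there is an odd $\eta$ such that $f=\eta*\phi$ satisfies
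$$\sup_{|\theta|\le\ell}|f(\theta)-\theta|\le\mu_n+1,\qquad\int_0^\infty|\eta|\omega\le2\ell^3 .\tag{5.9}$$

**Step 2. Proof of (ii).** Put $c_*=\sqrt{4L/\pi}$, so that $L/2=\pi c_*^2/8$.

*Lower bounds.* The function $f$ is entire, and $|\phi(z-x)|/\omega_0(x)\le e^{|z|^2/2-L/2}$ for all real $x$. By (5.9), $|f(z)|\le4\ell^3e^{|z|^2/2-L/2}$, and $|f|\le3\ell$ on $[0,\ell]$.

Apply Lemma 5.4 to $v(z)=c_*^{-2}\log\{|f(c_*z)|/(4\ell^3)\}$, with $R=\ell/c_*\to\infty$. It shows that $f(c_*x)\to0$ for every fixed $x\in(1/\sqrt2,1)$. By (5.9), $\mu_n\ge(1-o(1))c_*$.

If $\alpha_n\to0$, let $\nu$ be the point mass at $(1-\varepsilon)\sqrt{2L}$. For $|x|\le(1-\varepsilon/2)\sqrt{2L}$, we eventually have $\omega(x)\ge\ell^2$. For larger $|x|$, $|F_\nu(x)|\le e^{-\varepsilon^2L/4}\le\ell^{-2}s^{-1/2}$. So $\nu$ is feasible, and $\kappa_n\ge2-o(1)$.

*Upper bounds.* Let $\nu$ attain (4.1), and write $F=F_\nu$. Then $\mu_n=\int_0^\infty xF(x)\,dx$ and $\int_0^\infty|F|\le1$, and $F$ has Gaussian tails beyond $\ell$. Therefore
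$$\sup_{x\ge t}|F(x)|\ \text{ is negligible}\quad\Longrightarrow\quad\mu_n\le t+o(1).\tag{5.10}$$
Taking $t=(1+\varepsilon)\sqrt{2L}$ gives $\kappa_n\le2+o(1)$. To improve on this, we use that $F$ is entire with $|F(z)|\le e^{(\operatorname{Im}z)^2/2}$.

Suppose that $\alpha_n\ge\alpha>0$. Let $t_0=\sqrt{2L}$ and $\delta=\varepsilon\sqrt L$, with $0<\varepsilon\le\alpha$. Feasibility gives $|F|\le2e^{-\varepsilon L/2}$ on $[t_0+\delta,\infty)$. Apply the two-constants theorem in the disc $|z-t_0|<4\delta$, with the segment $[t_0+\delta,t_0+2\delta]$. By scale invariance, there is an absolute $w_0>0$ such that
$$\log|F(x)|\le8\varepsilon^2L-w_0\varepsilon L/2+1,\qquad|x-t_0|\le\delta .$$
For a small fixed $\varepsilon$, (5.10) gives $\limsup\kappa_n\le(\sqrt2-\varepsilon)^2$.

Finally, suppose that $\alpha_n\to1/2$, that is, $L=o(\log s)$. The function $\Psi(z)=\frac12F(\sqrt2z)e^{z^2/2-L/2}$ satisfies $|\Psi(z)|\le e^{|z|^2/2-L/2}$. By feasibility, $|\Psi|\le1$ on $[0,\sqrt{\log s}]$. Apply Lemma 5.4 to $c_*^{-2}\log|\Psi(c_*z)|$, with $R=\sqrt{\log s}/c_*\to\infty$. Uniformly in $x\in[1/\sqrt2,1]$,
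$$c_*^{-2}\log|F(\sqrt2c_*x)|\le-\int_{1/\sqrt2}^x\big(t-\sqrt{1-t^2}\big)\,dt+o(1).$$
So $F$ is negligible on $[(1+\varepsilon)c_*,\sqrt2c_*]$. Beyond $\sqrt2c_*$, we have $\omega\le e^{L/2-2L/\pi}+s^{-1/2}$, which is negligible. By (5.10), $\mu_n\le(1+o(1))c_*$.

**Step 3. Lower bound in (i).** Fix a small $\varepsilon>0$. Let $q=\lfloor p/2\rfloor$, $\varpi=(1-\varepsilon)s/q$ and $a=(1-\varepsilon)/\sqrt n$. Draw independent uniform signs $e_m$. Independently, draw iid variables $\theta_{mk}$, $m,k\le q$, from
$$(1-\varpi)\delta_0+\varpi\{(1-\varepsilon)\nu+\varepsilon\operatorname{Unif}[-2\ell,2\ell]\},$$
where $\nu$ attains (4.1). Put $\Theta_{mk}=ae_m\theta_{mk}$ and
$$\Sigma=\begin{pmatrix}I&\Theta\\\Theta^\top&I\end{pmatrix},$$
adding one independent coordinate if $p$ is odd.

By Chernoff's bound, with probability $1-o(1)$ every row and column of $\Theta$ has at most $s$ nonzero entries. On this event $\mathcal A$, we have $\|\Theta\|_2\le2s\ell/\sqrt n\to0$, so $\Sigma\in\mathcal G(s)$. Off $\mathcal A$, let the data be standard Gaussian.

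We claim that the laws of the data given $e_m=1$ and given $e_m=-1$ are within $o(1)$ in total variation.

First consider the sequence model in which $e_m\theta_{m\cdot}+N(0,I_q)$ is observed. Its two coordinate densities differ by $\varpi(1-\varepsilon)F$. On $[-2\ell,2\ell]$, both are at least $c\varepsilon s^2\omega^2/(p\ell)$. The squared Hellinger distance between the two product laws is therefore at most
$$Cq\varpi^2\int_{-2\ell}^{2\ell}\frac{p\ell F^2}{\varepsilon s^2\omega^2}+q\varpi\int_{|x|>2\ell}|F|\ \le\ \frac C{\varepsilon\ell^2}+o(1).$$

Now write the observations as $(Y_i,Y_i')$. Condition on all the $Y_i$ and on the matrix $\Theta_-$ obtained from $\Theta$ by setting row $m$ to zero. Let $\beta^\top$ be row $m$ of $\Theta$, and let $V=I-\Theta_-^\top\Theta_-$. On $\mathcal A$,
$$Y_i'-\Theta_-^\top Y_i\sim N(Y_{im}\beta,\ V-\beta\beta^\top).$$
Replacing the covariance by $V$ costs at most $Cn|\beta|^4\le Cs^2\ell^4/n\to0$ in Kullback–Leibler divergence.

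After this replacement, a sufficient statistic has law $N(\lambda e_m\theta_{m\cdot},V)$, where $\lambda^2=a^2\sum_iY_{im}^2$. With probability $1-o(1)$, $V\succeq\lambda^2I$. In that case the statistic can be generated from the sequence model by scaling and adding independent noise. This proves the claim.

For any estimator with off-diagonal block $\hat\Theta$,
$$\|\hat\Sigma-\Sigma\|_2\ge q^{-1}\sum_m|(\hat\Theta\mathbf 1)_m-(\Theta\mathbf 1)_m| .$$
Let $M_0=(1-\varepsilon)^3s\mu_n/\sqrt n$. Then $\mathbb E|(\Theta\mathbf 1)_m-e_mM_0|\le2\ell\sqrt{s/n}=o(M_0)$. By the claim,
$$\mathbb E\min\{|(\hat\Theta\mathbf 1)_m-e_mM_0|,\,2M_0\}\ge(1-o(1))M_0 .$$
Restricting to $\mathcal A$ costs $o(M_0)$. Letting $\varepsilon\downarrow0$ proves the lower bound.

**Step 4. Regularize the rule from Step 1.** Theorem 2.1 loses powers of $\ell$, so we modify $\eta$ to gain more than any such power. Fix $\varepsilon\in(0,1)$ and put $\delta=\varepsilon\sqrt L$. Choose $\lambda=\lambda_n$ with
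$$\frac{\log\ell}{\log s}\ll\lambda\ll\frac L{\log p}.$$
This is possible by (M), because $L\log s/\log p\ge\min(L,\log s)/3$. Note that $\lambda\to0$, and eventually $\lambda\ge1/\ell$.

Define $x_0>0$ by $\omega_0(x_0)=\ell^4$, so that $x_0\sim\sqrt{2L}$. Let $\eta_+=\eta\mathbf 1_{(x_0,\infty)}$ and $f_+=\eta_+*\phi$. By (5.9),
$$\int_0^{x_0}|\eta|\le\frac2\ell,\qquad\int|\eta_+|\le M:=2\ell^3\sqrt s,\qquad\sup_{\theta\le0}|f_+(\theta)|\le2\ell^3e^{-L/2}.$$
It follows that $|f_+(\theta)-\theta_+|\le\mu_n+2$ for all $\theta\le\ell$. Define
$$G=\eta_+*\phi_\lambda,\qquad\psi_+(x)=G\big((x\wedge\tfrac{3\ell}4)-\delta\big),\qquad\psi(x)=\psi_+(x)-\psi_+(-x).$$

For $|\theta|\le\ell/2$, we have $\mathbb E\psi_+(\theta+Z)=\mathbb Ef_+(\theta-\delta+\sqrt\lambda Z)+o(1)$. This is $o(1)$ when $\theta\le0$, since $\mathbb P(\sqrt\lambda Z>\delta)$ is negligible. Hence
$$\sup_{|\theta|\le\ell/2}|\mathbb E\psi(\theta+Z)-\theta|\le\mu_n+\delta+4 .\tag{5.11}$$
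We next show that
$$\int_{-\infty}^{3\ell/4}|G'(t-\delta)|\,\{\omega_0(t)+\omega_0(t)^2+s^{-1/2}\}\,dt\quad\text{is negligible.}\tag{5.12}$$

*The terms with $\omega_0$.* For $j=1,2$, the inequality $(y+v+\delta)^2\ge y^2+2y(v+\delta)$ and the Cauchy–Schwarz inequality give
$$\int|\phi_\lambda'(v)|\,\omega_0(y+v+\delta)^j\,dv\le\lambda^{-1/2}\,\Xi(y)^j,\qquad\Xi(y):=\omega_0(y)e^{-y\delta/2+\lambda y^2/2}.$$
For $x_0\le y\le3\sqrt{\log p}$, the last exponential is at most $e^{-\varepsilon L/3}$. For larger $y$, $\Xi(y)\le p^{-1}s^{-1/2}$. Thus $\Xi/\omega$ is uniformly negligible on $[x_0,\infty)$, where also $\omega\le2\ell^4$. Integrating against $|\eta_+(y)|$ and using (5.9) handles these two terms.

*The term with $s^{-1/2}$.* Fix $x\le3\ell/4$. The function $z\mapsto(\eta_+*\phi_z')(x)$ is analytic on $\operatorname{Re}z>\lambda/2$. It is bounded there by $2M/\lambda$, because $|\phi_z'|\le1/\operatorname{Re}z$. For real $z\in[2,3]$, it equals $(f_+*\phi_{z-1}')(x)=O(\ell)$.

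By the Hopf lemma, the harmonic measure of $[2,3]$ seen from $z=\lambda$ is at least $c\lambda$. The two-constants theorem gives
$$|G'(x)|\le C\ell^5s^{(1-c\lambda)/2},$$
and $s^{-c\lambda/2}$ is negligible. This handles $-\ell\le t\le3\ell/4$. The range $t<-\ell$ contributes only a Gaussian tail. So (5.12) holds.

**Step 5. Upper bound in (i).** Use $\lceil n/\sqrt\ell\rceil$ observations to form a pilot sample covariance matrix $U'$. Compute $U$ from the remaining $n'\sim n$ observations. Let $\mathcal E$ be the set of off-diagonal pairs with $\sqrt n|U'_{mk}|\le\ell/4$. Define
$$\hat\Sigma_{mk}=\begin{cases}1,&m=k,\\ \psi(\sqrt{n'}U_{mk})/\sqrt{n'},&(m,k)\in\mathcal E,\\ U_{mk},&\text{otherwise.}\end{cases}$$

By Lemma 5.2, $\sqrt n\|U'-\Sigma\|_{\max}\le C\ell^{3/4}$ except with probability $C/(np)$. Condition on such a pilot sample. Then $\sqrt n|\sigma_{mk}|\le\ell/2$ on $\mathcal E$, and the other off-diagonal pairs lie in the support of $\Sigma$. By Lemmas 5.1 and 5.2, those other pairs contribute at most $C(\sqrt{s\ell/n}+s\ell/n)=o(s/\sqrt n)$ to the error.

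On $\mathcal E$, use the representation
$$\psi_+(x)=\int_{-\infty}^{3\ell/4}G'(t-\delta)\mathbf 1\{x>t\}\,dt .$$
We have $d(\pm t/\sqrt{n'})\le s+pe^{-t^2/2}\le s^2\omega(t)^2$. Since $s\le\sqrt n$, the right side of (2.2) at these levels is at most
$$C\ell^4s\{\omega_0(t)+\omega_0(t)^2+s^{-1/2}\}.$$
By Theorem 2.1 and (5.12), the restriction of $\hat\Sigma$ to $\mathcal E$ is within $o(s/\sqrt n)$, in the spectral norm, of the matrix with entries
$$\mathbb E\,\psi\Big(\sqrt{n'}\sigma_{mk}+\sqrt{1+\sigma_{mk}^2}\,Z\Big)\Big/\sqrt{n'},\qquad(m,k)\in\mathcal E .$$

These entries vanish when $\sigma_{mk}=0$, because $\psi$ is odd. By (5.12), the total variation of $\psi$ is at most $\sqrt s$. So replacing $1+\sigma_{mk}^2$ by 1 changes each expectation by $O(\sqrt s\,\ell^2/n)$. Now (5.11) and a row sum give
$$\|\hat\Sigma-\Sigma\|_2\le s(\mu_n+\varepsilon\sqrt L+5)/\sqrt n$$
with probability at least $1-C/(np)$, uniformly on $\mathcal G(s)$.

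Replace $\hat\Sigma$ by $I$ if its norm exceeds $2\Lambda_0$. The exceptional event then contributes $O(1/(np))$ to the risk. Since $\mu_n\ge\sqrt L\to\infty$ by Step 2, letting $\varepsilon\downarrow0$ proves (i).

**Step 6. Proof of (iii).** For the upper bound, take $\tau=(1+\varepsilon)\sqrt{2L/n}$. Then $D(\tau)/s^2$ is negligible, so the bound in Corollary 2.3 is $o(s/\sqrt n)$. The matrix $\bar\eta_\tau-\Sigma$ is supported on the support of $\Sigma$ and has entries at most $\tau$ in absolute value. Its norm is therefore at most $(s+1)\tau$. The loss never exceeds $p(\tau+\|U-\Sigma\|_{\max})$, so by Lemma 5.2 the exceptional event contributes $O(1/n)$.

For the lower bound, suppose first that $\tau\le(1-\varepsilon)\sqrt{2L/n}$, and take $\Sigma=I$. Given the first variable, the $U_{1k}$ with $k\ge2$ are iid $N(0,U_{11}/(n-1))$. With probability $1-o(1)$, at least $s^2e^{\varepsilon L/2}$ of them exceed $(1-\varepsilon/2)\sqrt{2L/n}$. The first row of the error then has norm much larger than $s\sqrt{L/n}$.

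Suppose instead that $\tau>(1-\varepsilon)\sqrt{2L/n}$. Let $\Sigma$ have one equicorrelated block of size $s+1$, with correlation $\theta=(1-2\varepsilon)\sqrt{2L/n}$, and equal the identity elsewhere. For $m\ne k$ in the block, the Cauchy–Schwarz and Chebyshev inequalities give $\mathbb E|\eta_\tau(U_{mk})|=o(\theta)$. Also $\mathbb E\eta_\tau(U_{mm})\le1$. Evaluating the quadratic form of the error at the normalized indicator of the block gives a risk of at least $(1-o(1))s\theta$. Letting $\varepsilon\downarrow0$ completes the proof. ∎
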